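# A Short Convergence Proof for Polynomial Approximations of Continuous Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bampou and Kuhn proved that the bounds obtained by restricting a continuous linear program and its dual to polynomial policies converge to a common optimal value. Their theorem assumes constant constraint matrices, polynomial costs and right hand sides, and two Slater-type cone conditions. We give a short, self-contained proof under the same assumptions. One explicit averaging operator turns a strictly feasible policy into a feasible polynomial of nearly the same cost. The identity behind this fact also derives the equality of the two limits from finite linear programming duality. The proof needs no mollifiers, no Stone–Weierstrass theorem, and no existence or strong duality theorem for continuous programs. It also shows that the gap between the bounds of degree $\theta$ is $O(1/\theta)$.

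**Key words.** Continuous linear programming, polynomial decision rules, Bernstein polynomials, duality

## 1 Introduction

This paper concerns the continuous linear program

$$\begin{array}{lll}\text{CLP:}&\text{minimize}&\displaystyle\int_0^1c(t)^\top x(t)\,\mathrm dt\\ &\text{subject to}&\displaystyle Gx(t)+\int_0^tHx(r)\,\mathrm dr\ge b(t),\quad x(t)\ge0\quad\text{a.e.},\end{array}$$

where the *policy* $x$ is a bounded measurable function. The duality theory of such problems was developed by Tyndall [12], Levinson [7] and Grinold [6]. The classical route to strong duality is to discretize time, apply finite linear programming duality and extract weak limits; see Wu [13] for a recent treatment.

Bampou and Kuhn [2] bound the optimal value from both sides by restricting CLP and its dual to polynomials of a given degree. The main theoretical result of their paper is that, for polynomial $b$ and $c$ and under the cone conditions (C2') and (C3') below, both bounds converge to the optimal value [2, Theorems 4.4 and 4.5, Corollary 4.6]. Their proof obtains an optimal policy and a strictly feasible policy from Grinold's theorems. It mixes the two, mollifies the mixture, and then applies the Stone–Weierstrass theorem, tracking cost and slack at each stage. Grinold's strong duality theorem identifies the primal and dual limits. Ahmadi and El Khadir [1] extend the primal result to time-varying semidefinite programs, again by way of mollifiers.

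Under the assumptions of [2], we simplify the proof as follows.

- A strictly feasible policy is given by a formula, and no optimal policy is needed.
- The two approximation stages are replaced by one application of the Bernstein–Durrmeyer operator. The required estimates all come from the formula for the integral of a Bernstein basis polynomial.
- The same formula converts solutions of a finite dual pair of linear programs into polynomial policies. This proves that the two limits agree, without any compactness argument. It also gives the rate $O(1/\theta)$, whereas [2] gives no rate.

Beyond elementary calculus and integration, the convergence proof uses only the duality theorem of finite linear programming.

Several ingredients are borrowed. The operator is due to Durrmeyer [5] and was studied by Derriennic [4], and the integration formula is a form of a classical identity [8]. Mixing with a strictly feasible policy comes from [2]. So does the use of a positive operator that almost commutes with the constraints; see also [1, Corollary 1]. That the cone conditions imply feasibility is due to Grinold [6]. Our finite programs are of Tyndall's type [12]. Shindin and Weiss [11] used Slater conditions to bound the mass of discrete solutions, and hence the discretization gap, for measure-valued policies and affine data. Bernstein approximation has also been used in optimal control [3]. Our contribution is the combination, and in particular the passage from discrete solutions to polynomial policies in Theorem 4.4.

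Section 2 lists the assumptions, Section 3 introduces the operator, and Section 4 proves convergence. For completeness, Section 5 derives the bounds and the semidefinite reformulation summarized in [2, Theorem 5.1]. The convergence proof does not depend on that section.

**Notation.** Inequalities between vectors or matrices are entrywise, and inequalities between functions hold almost everywhere on $[0,1]$. We write $e$ for a vector of ones, $|\cdot|$ for the Euclidean norm, $\|M\|$ for the induced matrix norm, and $\operatorname{pos}(M)=\{Mv:v\ge0\}$. The space $\mathcal L_n^\infty$ consists of the essentially bounded measurable maps $[0,1]\to\mathbb R^n$, and $\langle f,g\rangle=\int_0^1f^\top g\,\mathrm dt$. The function $t\mapsto tf(t)$ is abbreviated to $tf$.

## 2 Formal Problem Statement

Let $G,H\in\mathbb R^{m\times n}$, and define

$$Vx(t)=\int_0^tx(r)\,\mathrm dr,\qquad V^*y(t)=\int_t^1y(r)\,\mathrm dr,\qquad A=G+HV,\qquad A^*=G^\top+H^\top V^*.$$

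The problem and its dual are

$$\begin{array}{lll}\text{CLP:}&\text{minimize }\langle c,x\rangle&\text{subject to }x\in\mathcal L_n^\infty,\ Ax\ge b,\ x\ge0,\\ \text{CLP}^*\text{:}&\text{maximize }\langle b,y\rangle&\text{subject to }y\in\mathcal L_m^\infty,\ A^*y\le c,\ y\ge0.\end{array}$$

We keep the assumptions of [2] and their labels.

**(C1')** The functions $b$ and $c$ are polynomials.

**(C2')** We have $\operatorname{pos}(-H)\subseteq\operatorname{pos}(G,-I)$. For some $\varepsilon>0$ and almost every $t$, the cone $\operatorname{pos}(G,-I)$ contains the closed $\varepsilon$-ball around $b(t)$.

**(C3')** We have $\operatorname{pos}(-H^\top)\subseteq\operatorname{pos}(G^\top,I)$. For some $\varepsilon>0$ and almost every $t$, the cone $\operatorname{pos}(G^\top,I)$ contains the closed $\varepsilon$-ball around $c(t)$.

Let $\mathrm{CLP}_\theta$ and $\mathrm{CLP}^*_\theta$ be the restrictions of the two problems to polynomials of degree at most $\theta$. For feasible $x$ and $y$, Fubini's theorem gives $\langle b,y\rangle\le\langle Ax,y\rangle=\langle x,A^*y\rangle\le\langle c,x\rangle$. Hence

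$$\sup\mathrm{CLP}^*_\theta\le\sup\mathrm{CLP}^*\le\inf\mathrm{CLP}\le\inf\mathrm{CLP}_\theta.\tag{2.1}$$

Dual statements will follow from primal ones by *time reversal*. On substituting $1-t$ for $t$ and negating the objective, $\mathrm{CLP}^*$ becomes the instance of CLP in which $(G,H,b,c)$ is replaced by

$$\bigl(-G^\top,\,-H^\top,\,-c(1-\cdot),\,-b(1-\cdot)\bigr).$$

This involution preserves degrees and exchanges (C2') with (C3').

## 3 Polynomial Decision Rules

For $\theta\ge1$, put $h=1/(\theta+1)$. The Bernstein basis polynomials

$$p_k(t)=\binom\theta kt^k(1-t)^{\theta-k},\qquad k=0,\dots,\theta,$$

are nonnegative on $[0,1]$ and sum to one. Throughout, $O(h)$ denotes a term whose entries are bounded in absolute value by a constant times $h$. The constant is independent of $\theta$, $k$ and $t$.

**Lemma 3.1 (Integration Formula).** *For $j=0,\dots,\theta$ we have $\int_0^1p_j\,\mathrm dt=h$ and*

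$$Vp_j=h\Bigl(tp_j+\sum_{k>j}p_k\Bigr),\qquad V^*p_j=h\Bigl((1-t)p_j+\sum_{k<j}p_k\Bigr).$$

*Proof.* Put $q_k=(\theta-k)p_k/(1-t)$ for $0\le k<\theta$, and $q_{-1}=q_\theta=0$. Then $p_k'=q_{k-1}-q_k$ and $tq_{k-1}=kp_k$. Therefore $tp_j+\sum_{k>j}p_k$ has derivative

$$p_j+tq_{j-1}+(1-t)q_j=(\theta+1)p_j.$$

It equals $0$ at $t=0$ and $1$ at $t=1$, which gives the formula for $Vp_j$ and the value of the integral. Finally, $V^*p_j=h\sum_kp_k-Vp_j$. □

For a bounded vector-valued function $f$ and a sequence of vectors $\xi=(\xi_0,\dots,\xi_\theta)$, define

$$\hat f_k=\frac1h\int_0^1f\,p_k\,\mathrm dt,\qquad B\xi=\sum_k\xi_kp_k,\qquad(S\xi)_k=h\sum_{j<k}\xi_j.$$

We identify sequences with stacked column vectors. The maps $f\mapsto\hat f$ and $B$ take weighted averages. They therefore preserve constants and inequalities, and do not increase uniform bounds. The definitions and Lemma 3.1 give

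$$\langle f,B\xi\rangle=h\hat f^\top\xi,\tag{3.1}$$

$$VB\xi=BS\xi+htB\xi,\tag{3.2}$$

$$\widehat{Vf}=S\hat f+h\,\widehat{(1-t)f},\tag{3.3}$$

where (3.3) uses $\int_0^1(Vf)\,p_k\,\mathrm dt=\int_0^1f\,V^*p_k\,\mathrm dt$.

The *Bernstein–Durrmeyer operator* is $Df=B\hat f$. Its values are polynomials of degree at most $\theta$, and it preserves constants and inequalities. By (3.1) it is symmetric: $\langle f,Dg\rangle=\langle Df,g\rangle$.

**Lemma 3.2.** *Fix a bounded measurable function $f$.*

*(i) We have $\|VDf-DVf\|_\infty\le2h\|f\|_\infty$.*

*(ii) If $f$ is a polynomial, then $Df=f+O(h)$.*

*(iii) If (C1') holds and $Af\ge b+\eta e$ for some $\eta\in\mathbb R$, then $ADf\ge b+\eta e+O(h)$.*

*Proof.* By (3.2) and (3.3), $VDf-DVf=htDf-hD((1-t)f)$, which proves (i). Assertion (ii) holds for constants. It follows in general from (i) by induction on the degree, because $f=f(0)+Vf'$ implies

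$$Df-f=(DVf'-VDf')+V(Df'-f').$$

For (iii), note that (i) gives $ADf=DAf+O(h)\ge Db+\eta e+O(h)$, and apply (ii) to $b$. □

## 4 Convergence

A vector $w$ lies in $\operatorname{pos}(G,-I)$ exactly when $Gu\ge w$ for some $u\ge0$. Applied to the columns of $-H$, condition (C2') thus provides a matrix $R\in\mathbb R^{n\times n}$ with

$$R\ge0,\qquad GR+H\ge0.\tag{4.1}$$

**Proposition 4.1 (Strict Feasibility).** *If (C1') and (C2') hold, there are $\delta>0$ and $x^\circ\in\mathcal L_n^\infty$ with $x^\circ\ge0$ and $Ax^\circ\ge b+2\delta e$. If (C1') and (C3') hold, there are $\delta>0$ and $y^\circ\in\mathcal L_m^\infty$ with $y^\circ\ge0$ and $A^*y^\circ\le c-2\delta e$.*

*Proof.* Let $\delta=\varepsilon/(3\sqrt m)$. Split $[0,1]$ into finitely many intervals of positive length on which each entry of $b$ varies by at most $\delta$. By (C2'), each interval contains a point $s$ with $b(s)+3\delta e\in\operatorname{pos}(G,-I)$. Hence some step function $u\ge0$ satisfies $Gu\ge b+2\delta e$. Set

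$$x^\circ=\sum_{j\ge0}(RV)^ju\ge0.$$

The series converges uniformly, since its $j$th term is bounded by $\|R\|^j\|u\|_\infty/j!$. From $x^\circ=u+RVx^\circ$ and (4.1) we obtain

$$Ax^\circ=Gu+(GR+H)Vx^\circ\ge b+2\delta e.$$

Time reversal gives $y^\circ$. □

In particular, under (C1')–(C3') both problems are feasible, and so both optimal values are finite by (2.1).

**Theorem 4.2 (Primal Convergence).** *Assume (C1') and (C2'). For every real $\gamma>\inf\mathrm{CLP}$, some polynomial policy is feasible in CLP and has cost less than $\gamma$.*

*Proof.* Take a feasible $x$ with $\langle c,x\rangle<\gamma$. After replacing it by $(1-\lambda)x+\lambda x^\circ$ for a small $\lambda>0$, we may also assume that $Ax\ge b+\eta e$ for some $\eta>0$. The polynomial $Dx$ is nonnegative, and Lemma 3.2 gives

$$ADx\ge b+\eta e+O(h),\qquad\langle c,Dx\rangle=\langle Dc,x\rangle=\langle c,x\rangle+O(h).$$

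Thus $Dx$ has the required properties when $\theta$ is large. □

**Theorem 4.3 (Dual Convergence).** *Assume (C1') and (C3'). For every real $\gamma<\sup\mathrm{CLP}^*$, some polynomial policy is feasible in $\mathrm{CLP}^*$ and has objective value greater than $\gamma$.*

*Proof.* Apply Theorem 4.2 after time reversal. □

Taking $\gamma$ at distance $\epsilon$ from the optimal value yields Theorems 4.4 and 4.5 of [2]. It also yields the variants noted in their proofs, which assume one cone condition and a finite optimal value.

It remains to show that the two optimal values agree. This is the step at which [2] invokes strong duality from [6]. We prove it directly.

**Theorem 4.4 (Optimality Gap).** *If (C1')–(C3') hold, there is a constant $C$, depending only on the problem data, such that for all sufficiently large $\theta$,*

$$0\le\inf\mathrm{CLP}_\theta-\sup\mathrm{CLP}^*_\theta\le C/\theta.$$

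*Proof.* Fix $x^\circ$ and $y^\circ$ as in Proposition 4.1, with a common $\delta$, and let $\theta$ be large. Define a matrix $L$ by $(L\xi)_k=G\xi_k+H(S\xi)_k$, and consider the finite dual pair

$$\min\{h\hat c^\top\xi:L\xi\ge\hat b,\ \xi\ge0\},\qquad\max\{h\hat b^\top\psi:L^\top\psi\le\hat c,\ \psi\ge0\}.\tag{4.2}$$

Since $p_k(1-t)=p_{\theta-k}(t)$, time reversal exchanges these two programs, up to the order of the blocks and the sign of the objective.

We first bound an optimal solution. Let $\xi^\circ=\widehat{x^\circ}\ge0$ and $\psi^\circ=\widehat{y^\circ}\ge0$. By (3.3), $L\xi^\circ=\widehat{Ax^\circ}+O(h)$. This relation and its time reversal show that

$$L\xi^\circ\ge\hat b+\delta e,\qquad L^\top\psi^\circ\le\hat c-\delta e.$$

Both programs in (4.2) are therefore feasible. By finite linear programming duality, both attain the same optimal value $v$. It lies between $h\hat b^\top\psi^\circ=\langle b,Dy^\circ\rangle$ and $h\hat c^\top\xi^\circ=\langle c,Dx^\circ\rangle$, and so all three numbers are $O(1)$. Let $\xi$ be a minimizer, and put $z=B\xi\ge0$. Then $\langle c,z\rangle=v$ by (3.1), and

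$$\delta\|z\|_1\le\delta h\,e^\top\xi\le h(\hat c-L^\top\psi^\circ)^\top\xi\le v-h\hat b^\top\psi^\circ=O(1).\tag{4.3}$$

Next we make $z$ feasible. By (3.2), $Az=BL\xi+htHz$. The matrix $R$ from (4.1) compensates for the last term. Indeed, the polynomial

$$x=z+htRz\ge0$$

has degree at most $\theta+1$ and satisfies

$$Ax=BL\xi+ht(GR+H)z+hHR\,V(tz).$$

The first term is at least $B\hat b=Db=b+O(h)$. The second is nonnegative by (4.1), and the third is $O(h)$ by (4.3). Using (4.3) once more for the cost, we find a constant $K>0$, independent of $\theta$, such that

$$Ax\ge b-Khe,\qquad\langle c,x\rangle\le v+Kh.$$

Lemma 3.2(iii) gives $ADx^\circ\ge b+\delta e$ for large $\theta$. With $\lambda=Kh/\delta\le1$, the polynomial $(1-\lambda)x+\lambda Dx^\circ$ is thus feasible. Since $v$ and $\langle c,Dx^\circ\rangle$ are $O(1)$, its cost is at most $v+O(h)$. This bound and its time reversal give

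$$\inf\mathrm{CLP}_{\theta+1}\le v+O(h),\qquad\sup\mathrm{CLP}^*_{\theta+1}\ge v-O(h).$$

Subtracting proves the upper estimate, as $h=1/(\theta+1)$. The lower estimate is part of (2.1). □

**Corollary 4.5.** *Under (C1')–(C3'), the values $\inf\mathrm{CLP}$ and $\sup\mathrm{CLP}^*$ are finite and equal. As $\theta\to\infty$, the bounds $\inf\mathrm{CLP}_\theta$ decrease to this common value and the bounds $\sup\mathrm{CLP}^*_\theta$ increase to it.*

*Proof.* The feasible sets grow with $\theta$. Combine (2.1) with Theorem 4.4. □

This is [2, Corollary 4.6].

## 5 Piecewise Polynomial Decision Rules

Fix breakpoints $0=t_0<\dots<t_N=1$. Let $\mathrm{CLP}_{N,\theta}$ and $\mathrm{CLP}^*_{N,\theta}$ be the restrictions to policies that are polynomials of degree at most $\theta$ on each interval $[t_{l-1},t_l)$. The next result is the content of [2, Theorem 5.1], and we claim no novelty for its proof. The factorization argument is classical [10, Part VI], and the semidefinite description of nonnegative polynomials is due to Nesterov [9].

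**Theorem 5.1.** *Suppose that $b$ and $c$ are polynomials of degree at most $d$ on each interval. Then*

$$\sup\mathrm{CLP}^*_{N,\theta}\le\sup\mathrm{CLP}^*\le\inf\mathrm{CLP}\le\inf\mathrm{CLP}_{N,\theta},$$

*and both restricted problems are equivalent to semidefinite programs of size polynomial in $N,\theta,d,m,n$.*

*Proof.* The inequalities follow as in (2.1). In either restricted problem, the objective is linear in the coefficients of the policy. On each interval, the constraints require $m+n$ polynomials of degree at most $q=\max\{d,\theta+1\}$ to be nonnegative. These polynomials depend affinely on the coefficients of the policy. After rescaling the intervals, it suffices to describe the polynomials of degree at most $q$ that are nonnegative on $[0,1]$.

Let $\Sigma_q$ consist of all finite sums of terms $t^i(1-t)^js(t)^2$, where $i,j\in\{0,1\}$, the number $q-i-j$ is even and nonnegative, and $s$ is a polynomial of degree at most $(q-i-j)/2$. Its elements have degree at most $q$ and are nonnegative on $[0,1]$. At most two pairs $(i,j)$ occur. Writing sums of squares through Gram matrices thus expresses $\Sigma_q$ as a linear image of a product of at most two semidefinite cones of order at most $q+1$.

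Absorbing factors $t^2$ and $(1-t)^2$ into the squares shows that $\Sigma_q\Sigma_{q'}\subseteq\Sigma_{q+q'}$. Every affine $f$ that is nonnegative on $[0,1]$ lies in $\Sigma_1$, since $f=f(0)(1-t)+f(1)t$. Every quadratic $(t-\alpha)^2+\beta^2$ with real $\alpha,\beta$ lies in $\Sigma_2$. A nonzero polynomial that is nonnegative on $[0,1]$ is a positive multiple of a product of such factors, because its roots in $(0,1)$ have even multiplicity. If its degree is at most $q$, padding with factors $1\in\Sigma_1$ shows that it lies in $\Sigma_q$. □

**Remark 5.2.** Polynomial policies are admissible for every choice of breakpoints. Under (C1')–(C3'), Theorem 4.4 and Corollary 4.5 therefore hold for the piecewise polynomial bounds as well, with the same constant $C$.
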